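# A Short Lagrangian Proof of Convergence for Regularized Nonconvex and Nonsmooth Bi-level Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized bi-level problems are often solved by proximal gradient steps whose direction comes from approximate implicit differentiation (AID). Chen, Kailkhura and Zhou proved a global convergence theorem for such a method with a nonconvex and nonsmooth regularizer: the objective values converge, and all limit points are critical. We give a shorter, self-contained proof. The AID direction is the exact gradient of a Lagrangian with a frozen multiplier, and integrating this gradient along one segment yields an inequality that gives both descent and criticality. The proof needs no implicit function theorem, no smoothness or error estimate for the hypergradient, and no subdifferential calculus. It keeps the original assumptions and inner-loop length, allows larger stepsizes, and gives a stronger form of criticality. We also recover the accompanying complexity bound and Kurdyka–Łojasiewicz rates.

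## 1 Introduction

Bi-level optimization describes learning tasks, such as hyperparameter tuning and data cleaning, in which one variable is judged through a model trained with it. With a regularizer $h$, the problem reads

$$
\min_{x\in\mathbb R^d}\ f(x,y^*(x))+h(x),\qquad\text{where}\quad y^*(x)=\operatorname*{arg\,min}_{y\in\mathbb R^p}g(x,y).\tag{P}
$$

Write $\Phi(x):=f(x,y^*(x))$ and $F:=\Phi+h$. AID methods evaluate the formula for the hypergradient $\nabla\Phi$ at an approximation of $y^*(x)$ (Pedregosa, 2016; Ghadimi & Wang, 2018; Ji et al., 2021). Chen, Kailkhura and Zhou (2022), cited below as CKZ, combined AID with a proximal step and an accelerated inner loop, and named the method proximal BiO-AIDm. Their main result, Theorem 1 of their paper, establishes its global convergence when $h$ is only proper and lower semicontinuous.

However, the proof has several layers. It imports the hypergradient formula, the Lipschitz continuity of $\nabla\Phi$ and a bound on the AID error. These rest on implicit differentiation and on perturbation bounds for the inverse Hessian. After constructing a potential function, the proof bounds a subgradient of $F$, shows separately that $h$ converges along subsequences, and passes to the limit in the subdifferential. **Our aim** is to obtain the whole theorem directly from the assumptions on $f$, $g$ and $h$.

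### 1.1 Our Contributions

Let $v$ solve the AID linear system at the current point $z=(x,y)$. Keep $v$ fixed and consider

$$\mathcal L:=f-\langle v,\nabla_y g\rangle .$$

This function equals $\Phi$ on the entire graph of $y^*$. Its gradient at $z$ is exactly the AID direction, padded with zeros, even when $z$ is off the graph. One integration therefore relates increments of $\Phi$ to the direction that the algorithm uses (Lemma 1).

Adding the definition of the proximal step compares $F(x_{k+1})$ with $F(u)$ for an arbitrary point $u$ (Proposition 1). The steps of the earlier proof are replaced as follows.

| Steps in CKZ, including imported ones | Replacement |
|---|---|
| Differentiability of $y^*$, hypergradient formula, Lipschitz bound for $\nabla\Phi$, AID error bound, descent lemma for $\Phi$ | One integral of $\nabla\mathcal L$ |
| Subgradient inclusion, bound on its norm, upper limit of $h$, limit of subgradients | Let $k\to\infty$ in the inequality that gave descent |
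| Lipschitz continuity of $y^*$, Nesterov's rate, potential function | Retained and proved |

The proof of Theorem 1 occupies Appendices A–C. It never differentiates $y^*$ or $\Phi$, and it never compares the solutions of two linear systems. It uses two textbook facts about the lower level, which CKZ cite and which we prove in Appendix G. Appendices D–F recover the other convergence results of CKZ and are not needed for Theorem 1.

### 1.2 Related Work

**Analyses of AID.** The standard hypergradient estimates are due to Ghadimi & Wang (2018). Ji et al. (2021) control the error of a warm-started inner loop by the outer steps. We use their recursion, and we take from CKZ the idea of adding the squared inner error to the objective.

Dizon & Valkonen (2024) develop a general tracking theory with convex regularizers, which Suonperä & Valkonen (2026) extend to nonsmooth lower levels. The inexact three-point inequalities of Dizon and Valkonen are the closest relatives of Lemma 1 that we know. They are obtained by combining a smoothness inequality for $\Phi$ with a gradient error bound, whereas Lemma 1 needs neither. See Chen, Ji & Zhang (2025) for upper and lower complexity bounds in the smooth case.

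**Lagrangians and Adjoints.** Computing a reduced gradient from a Lagrangian is classical (Céa, 1986), as is using one to estimate errors at an inexact state (Becker & Rannacher, 2001). The multiplier interpretation of $v$ is also known in bi-level optimization (Liu et al., 2023). Describing an inexact gradient by inequalities on function values follows Devolder et al. (2014). Our contribution is to use the frozen Lagrangian in place of all the hypergradient estimates in the convergence proof.

**Limit Points of Proximal Methods.** CKZ follow the subgradient argument found in Bolte et al. (2014). Passing to the limit in the minimality of a subproblem is a known alternative from majorization methods (Razaviyayn et al., 2013). For exact proximal gradient steps, Pauwels (2024) obtains a quadratic lower bound at limit points like our (9); see also Kume & Yamada (2026). Inserting that argument into the proof of CKZ would shorten the second row of the table, but would leave all of the first.

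## 2 Problem Formulation and Preliminaries

The functions $f$ and $g$ are continuously differentiable, and we work under the assumptions of CKZ. No convexity of $\Phi$ or $h$ is required.

**Assumption 1.**
1. For every $x$, the function $g(x,\cdot)$ is $\mu$-strongly convex.
2. The regularizer $h$ is proper and lower semicontinuous.
3. We have $\inf F>-\infty$, and the sub-level sets of $F$ are bounded.

**Assumption 2.** As functions of $z=(x,y)$:
1. $f$ is $M$-Lipschitz, and $\nabla f$ and $\nabla g$ are $L$-Lipschitz;
2. $\nabla_x\nabla_y g\in\mathbb R^{d\times p}$ is $\tau$-Lipschitz, and $\nabla_y^2g$ is $\rho$-Lipschitz.

Set

$$\kappa:=\frac L\mu>1,\qquad A:=L+\frac{\tau M}{\mu},\qquad B:=L+\frac{\rho M}{\mu},\qquad C:=A+\kappa B .$$

The first textbook fact is

$$\|y^*(u)-y^*(x)\|\le\kappa\|u-x\|.\tag{1}$$

It shows that $\Phi$ is Lipschitz, so $F$ is lower semicontinuous.

**Definition 1** (Rockafellar & Wets, 1998). Let $F(x)$ be finite. A vector $\xi$ lies in the Fréchet subdifferential $\widehat\partial F(x)$ if $F(u)\ge F(x)+\langle\xi,u-x\rangle-o(\|u-x\|)$ as $u\to x$. The limiting subdifferential $\partial F(x)$ consists of the limits of vectors $\xi_j\in\widehat\partial F(u_j)$ with $(u_j,F(u_j))\to(x,F(x))$. In particular, it contains $\widehat\partial F(x)$. We call $x$ *critical* if $0\in\partial F(x)$.

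## 3 Proximal Bi-level Optimization with AID: A Lagrangian View

For $z=(x,y)$, define the multiplier and the AID direction by

$$v(z):=[\nabla_y^2g(z)]^{-1}\nabla_yf(z),\qquad D(z):=\nabla_xf(z)-\nabla_x\nabla_yg(z)\,v(z).$$

As in CKZ, the linear system is solved exactly.

> **Algorithm 1** (proximal BiO-AIDm, CKZ). Given $x_0,y_0$, repeat for $k=0,1,\dots$
>
> 1. Start from $y^0=a_0=y_k$. For $t=0,\dots,T-1$, set
> $$a_{t+1}=y^t-\alpha\nabla_yg(x_k,y^t),\qquad y^{t+1}=a_{t+1}+\eta(a_{t+1}-a_t).$$
> 2. Denote the last point by $y^T(x_k,y_k)$, and set $y_{k+1}=y^T(x_k,y_k)$.
> 3. Choose $x_{k+1}\in\operatorname{prox}_{\beta h}\big(x_k-\beta D(x_k,y_{k+1})\big)$.

Step 3 means that

$$x_{k+1}\ \text{ minimizes }\ u\mapsto h(u)+\langle D(x_k,y_{k+1}),u\rangle+\frac1{2\beta}\|u-x_k\|^2.\tag{2}$$

Since $h\ge\inf F-\Phi$ and $\Phi$ is Lipschitz, this proper, lower semicontinuous function is coercive. Hence $x_{k+1}$ exists and $F(x_{k+1})<\infty$.

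Throughout, $\alpha=1/L$ and $\eta=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$. The second textbook fact is Nesterov's rate

$$\|y^T(x,y)-y^*(x)\|^2\le(1+\kappa)(1-\kappa^{-1/2})^T\,\|y-y^*(x)\|^2.\tag{3}$$

The next lemma is all that we need to know about AID.

**Lemma 1.** *Under Assumptions 1.1 and 2, for all $x,u,u'\in\mathbb R^d$ and $y\in\mathbb R^p$,*

$$\big|\Phi(u')-\Phi(u)-\langle D(x,y),u'-u\rangle\big|\le C\|u'-u\|\Big(\|y-y^*(x)\|+\kappa\|u-x\|+\kappa\|u'-x\|\Big).\tag{4}$$

## 4 Global Convergence and Complexity

We require

$$(1+\kappa)(1-\kappa^{-1/2})^T\le\frac18,\qquad 0<\beta\le\frac1{4\kappa C}.\tag{5}$$

These conditions cover all the parameters allowed by CKZ. The condition on $T$ is their threshold of order $\sqrt\kappa\ln\kappa$, as made explicit in the proof of their Proposition 1. Their stepsize condition is $\beta\le\beta_0:=\frac12(L_\Phi+\Gamma+\kappa^2)^{-1}$, where, in our notation,

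$$
\begin{aligned}
L_\Phi&=L+\frac{2L^2+\tau M^2}{\mu}+\frac{\rho LM+L^3+\tau ML}{\mu^2}+\frac{\rho L^2M}{\mu^3},\\
\Gamma&=3L^2+3(\tau M/\mu)^2+6(1+\sqrt\kappa)^2(\kappa B)^2 .
\end{aligned}\tag{6}
$$

Since $C^2=(L+\tau M/\mu+\kappa B)^2\le\Gamma$, we have $1/\beta_0\ge2(C^2+\kappa^2)\ge4\kappa C$.

Denote the outer step length and the inner error by

$$s_k:=\|x_{k+1}-x_k\|,\qquad e_k:=\|y_{k+1}-y^*(x_k)\|.$$

**Proposition 1.** *Suppose that Assumptions 1 and 2 and condition (5) hold. For all $k\ge0$ and $u\in\mathbb R^d$,*

$$F(x_{k+1})+\frac{s_k^2}{2\beta}\le F(u)+\frac{\|u-x_k\|^2}{2\beta}+C\|u-x_{k+1}\|\big(e_k+\kappa s_k+\kappa\|u-x_k\|\big).\tag{7}$$

*Consequently, for any weight $w>0$, the potential $V_k:=F(x_k)+we_k^2$ satisfies*

$$V_{k+1}\le V_k-\frac w4e_k^2-\gamma_ws_k^2,\qquad\gamma_w:=\frac1{2\beta}-\kappa C-\frac{C^2}{2w}-\frac{w\kappa^2}4 .\tag{8}$$

*For $w=C/\kappa$ we have $\gamma_w\ge\frac1{16\beta}$.*

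Descent comes from (7) with $u=x_k$. Keeping $u$ fixed instead identifies the limit points.

**Theorem 1.** *Under the conditions of Proposition 1, the iterates of Algorithm 1 have the following properties.*

1. *$\|x_{k+1}-x_k\|\to0$ and $\|y_{k+1}-y^*(x_k)\|\to0$.*
2. *$F(x_k)$ tends to a finite limit $H^*$.*
3. *The sequence $\{(x_k,y_k)\}_k$ is bounded, and its limit points form a compact set. Every limit point $x^*$ of $\{x_k\}_k$ satisfies $F(x^*)=H^*$.*
4. *Every such $x^*$ is a critical point of $F$. In fact, $0\in\widehat\partial F(x^*)$ and*

$$F(x^*)\le F(u)+\Big(\frac1{2\beta}+\kappa C\Big)\|u-x^*\|^2\qquad\text{for all }u\in\mathbb R^d.\tag{9}$$

This contains Theorem 1 of CKZ. Property (9) is stronger than criticality. For example, the origin is critical for $u^2-|u|$, but satisfies no bound of this form.

For the remaining results, recall the potential function of CKZ and, for convex $h$, the proximal gradient mapping:

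$$H(x,y):=F(x)+\tfrac78\|y^T(x,y)-y^*(x)\|^2,\qquad G(x):=\tfrac1\beta\Big(x-\operatorname{prox}_{\beta h}\big(x-\beta\nabla\Phi(x)\big)\Big).$$

Appendix D derives the existence of $\nabla\Phi$ from (4), and the descent inequality of CKZ for $H$ from (8).

**Corollary 1.** *Under the conditions of Proposition 1, let $h$ be convex and $h(x_0)<\infty$. Then*

$$\min_{0\le k<K}\|G(x_k)\|^2\le\frac{32}{K\beta}\Big(F(x_0)-\inf F+\frac C\kappa e_0^2\Big).$$

*If $\beta\le\beta_0$, the minimum is also at most $\frac8{K\beta}\big(H(x_0,y_0)-\inf F\big)$.*

*With $\beta=1/(4\kappa C)$ and $T=\lceil2\sqrt\kappa\ln(8(1+\kappa))\rceil$, some iterate satisfies $\|G(x_k)\|\le\epsilon$ within $K=\mathcal O(\kappa^3\epsilon^{-2})$ outer steps and $KT=\mathcal O(\kappa^{3.5}(\ln\kappa)\epsilon^{-2})$ inner steps.*

The orders treat $L,M,\tau,\rho$, $F(x_0)-\inf F$ and $\|y_0-y^*(x_0)\|$ as constants. The second bound is that of CKZ, with 8 in place of 32. The larger stepsize matters for the complexity: when $\rho M>0$, the constant $\Gamma$ in (6) has order $\kappa^5$, so $\beta_0$ has order $\kappa^{-5}$, whereas $1/(4\kappa C)$ has order $\kappa^{-3}$.

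## 5 Convergence Rates under Local Geometry

### 5.1 The Kurdyka–Łojasiewicz Condition

We use the uniform version of the Kurdyka–Łojasiewicz (KŁ) condition adopted by CKZ from Bolte et al. (2014).

**Definition 2.** The function $H$ has KŁ geometry with parameter $\theta\in(0,1)$ if, for each compact set $\Omega$ on which $H$ equals a finite constant $H_\Omega$, there are $c_0,\varepsilon,\lambda>0$ such that

$$(H(z)-H_\Omega)^{1-\theta}\le c_0\operatorname{dist}(0,\partial H(z))$$

whenever $\operatorname{dist}(z,\Omega)<\varepsilon$ and $0<H(z)-H_\Omega<\lambda$.

### 5.2 Rates of Proximal BiO-AIDm

The rates in Theorem 2 of CKZ follow by the usual method (Attouch & Bolte, 2009). Their additional assumption that $\|y^T(x,y)-y^*(x)\|^2$ is subdifferentiable holds automatically.

**Theorem 2.** *Under the conditions of Proposition 1, let $\beta\le\beta_0$, and let $H$ have KŁ geometry with parameter $\theta$. Then $\Delta_k:=H(x_k,y_k)-H^*$ decreases to zero, and there are $k_0$ and $c>0$ such that the following hold for $k>k_0$.*

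1. *If $\theta\in(\frac12,1)$, then $\Delta_k=\mathcal O\big(\exp(-[2(1-\theta)]^{-(k-k_0)})\big)$.*
2. *If $\theta=\frac12$, then $\Delta_k=\mathcal O\big((1+c)^{-(k-k_0)}\big)$.*
3. *If $\theta\in(0,\frac12)$, then $\Delta_k=\mathcal O\big((k-k_0)^{-1/(1-2\theta)}\big)$.*

## 6 Conclusion

The global convergence of proximal BiO-AIDm can be proved without comparing the AID direction with the true hypergradient. The direction is already the exact gradient of a smooth function that agrees with $\Phi$ on the graph of $y^*$. Together with the minimality of the proximal step, this gives inequality (7), which accounts for descent, for the value at limit points, and for their criticality.

## References

Attouch, H. and Bolte, J. On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. *Math. Program.* 116, 2009.

Bansal, N. and Gupta, A. Potential-function proofs for gradient methods. *Theory of Computing* 15, 2019.

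Becker, R. and Rannacher, R. An optimal control approach to a posteriori error estimation in finite element methods. *Acta Numerica* 10, 2001.

Bolte, J., Sabach, S. and Teboulle, M. Proximal alternating linearized minimization for nonconvex and nonsmooth problems. *Math. Program.* 146, 2014.

Céa, J. Conception optimale ou identification de formes, calcul rapide de la dérivée directionnelle de la fonction coût. *RAIRO Modél. Math. Anal. Numér.* 20, 1986.

Chen, L., Ji, K. and Zhang, J. On the condition number dependency in bilevel optimization. arXiv:2511.22331, 2025.

Chen, Z., Kailkhura, B. and Zhou, Y. A fast and convergent proximal algorithm for regularized nonconvex and nonsmooth bi-level optimization. arXiv:2203.16615, 2022. A journal version appeared in *Machine Learning* 112, 1433–1463, 2023. Numbering and constants quoted here refer to the arXiv version.

Devolder, O., Glineur, F. and Nesterov, Y. First-order methods of smooth convex optimization with inexact oracle. *Math. Program.* 146, 2014.

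Dizon, N. and Valkonen, T. Differential estimates for fast first-order multilevel nonconvex optimisation. arXiv:2412.01481, 2024.

Ghadimi, S. and Wang, M. Approximation methods for bilevel programming. arXiv:1802.02246, 2018.

Ji, K., Yang, J. and Liang, Y. Bilevel optimization: Convergence analysis and enhanced design. *ICML*, 2021.

Kume, K. and Yamada, I. Asymptotic analysis of gradient mapping-type stationarity measure for the sum of nonconvex nonsmooth functions and applications to proximal gradient-type algorithms. arXiv:2609.03950, 2026.

Liu, R., Liu, Y., Yao, W., Zeng, S. and Zhang, J. Averaged method of multipliers for bi-level optimization without lower-level strong convexity. *ICML*, 2023.

Nesterov, Y. *Introductory Lectures on Convex Optimization.* Kluwer, 2004.

Pauwels, E. A note on stationarity in constrained optimization. arXiv:2402.09831, 2024.

Pedregosa, F. Hyperparameter optimization with approximate gradient. *ICML*, 2016.

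Razaviyayn, M., Hong, M. and Luo, Z.-Q. A unified convergence analysis of block successive minimization methods for nonsmooth optimization. *SIAM J. Optim.* 23, 2013.

Rockafellar, R. T. and Wets, R. J.-B. *Variational Analysis.* Springer, 1998.

Suonperä, E. and Valkonen, T. Single-loop approaches to nonsmooth bilevel optimisation. arXiv:2606.19143, 2026.

# Supplementary Materials

## A Proof of Lemma 1

Fix $z=(x,y)$ and $v=v(z)$. Since $\|\nabla f\|\le M$ and $\nabla_y^2g\succeq\mu I$, we have $\|v\|\le M/\mu$. The function $\mathcal L=f-\langle v,\nabla_yg\rangle$ has partial gradients

$$\nabla_x\mathcal L=\nabla_xf-(\nabla_x\nabla_yg)\,v,\qquad\nabla_y\mathcal L=\nabla_yf-(\nabla_y^2g)\,v .$$

They are $A$-Lipschitz and $B$-Lipschitz, respectively, and at $z$ they equal $D(z)$ and $0$.

Let $\zeta_0=(u,y^*(u))$, $\zeta_1=(u',y^*(u'))$ and $\zeta_t=(1-t)\zeta_0+t\zeta_1$. As $\nabla_yg$ vanishes at both endpoints, $\mathcal L(\zeta_0)=\Phi(u)$ and $\mathcal L(\zeta_1)=\Phi(u')$. The left side of (4) is therefore

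$$\Big|\int_0^1\langle\nabla\mathcal L(\zeta_t)-\nabla\mathcal L(z),\,\zeta_1-\zeta_0\rangle\,dt\Big|\le\Big(A\|u'-u\|+B\|y^*(u')-y^*(u)\|\Big)\int_0^1\|\zeta_t-z\|\,dt .$$

By (1), the first factor is at most $C\|u'-u\|$. By convexity of the norm, the last integral is at most $\frac12(\|\zeta_0-z\|+\|\zeta_1-z\|)$. Finally, (1) and $1+\kappa\le2\kappa$ give

$$\|\zeta_0-z\|\le\|y-y^*(x)\|+2\kappa\|u-x\|,$$

and likewise for $\zeta_1$ and $u'$. ∎

## B Proof of Proposition 1

By (2),

$$h(x_{k+1})+\langle D(x_k,y_{k+1}),x_{k+1}-u\rangle+\frac{s_k^2}{2\beta}\le h(u)+\frac{\|u-x_k\|^2}{2\beta}.$$

Add (4), without the absolute value, for $(x,y,u')=(x_k,y_{k+1},x_{k+1})$. The inner products cancel, which leaves (7).

Taking $u=x_k$ in (7) gives

$$F(x_{k+1})+\Big(\frac1{2\beta}-\kappa C\Big)s_k^2\le F(x_k)+Cs_ke_k\le F(x_k)+\frac w2e_k^2+\frac{C^2}{2w}s_k^2 .$$

By (3), (5) and (1),

$$e_{k+1}^2\le\tfrac18\|y_{k+1}-y^*(x_{k+1})\|^2\le\tfrac18(e_k+\kappa s_k)^2\le\tfrac14\big(e_k^2+\kappa^2s_k^2\big).$$

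Adding $w$ times this inequality to the previous one gives (8). For $w=C/\kappa$, condition (5) yields $\gamma_w=\frac1{2\beta}-\frac74\kappa C\ge\frac1{16\beta}$. ∎

## C Proof of Theorem 1

Take $w=C/\kappa$. The sequence $\{V_k\}_{k\ge1}$ is finite, nonincreasing and bounded below by $\inf F$, so it has a finite limit $H^*$. Then (8) forces $s_k\to0$ and $e_k\to0$, and hence $F(x_k)\to H^*$. This proves items 1 and 2.

Since $F(x_k)\le V_1$ for $k\ge1$, the sequence $\{x_k\}_k$ is bounded. So is $\{y_k\}_k$, by (1) and $e_k\to0$. The limit points of a bounded sequence form a compact set.

Let $x_k\to x^*$ along a subsequence. Then $x_{k+1}\to x^*$ along the same indices. For each fixed $u$, lower semicontinuity and the limit of (7) give

$$F(x^*)\le H^*\le F(u)+\Big(\frac1{2\beta}+\kappa C\Big)\|u-x^*\|^2 .$$

The choice $u=x^*$ shows that $F(x^*)=H^*$. The display also contains (9), which gives $0\in\widehat\partial F(x^*)\subset\partial F(x^*)$ by Definition 1. This proves items 3 and 4. ∎

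## D Auxiliary Lemma for Corollary 1 and Theorem 2

Write $H_k:=H(x_k,y_k)=F(x_k)+\frac78e_k^2$.

**Lemma 2.** *Under the conditions of Proposition 1, $\Phi$ is differentiable, and for all $u,x,y$,*

$$\|\nabla\Phi(u)-D(x,y)\|\le C\big(\|y-y^*(x)\|+2\kappa\|u-x\|\big).\tag{10}$$

*If $\beta\le\beta_0$, then also*

$$H_{k+1}\le H_k-\frac{s_k^2}{4\beta}-\frac18\big(e_k^2+e_{k+1}^2\big).\tag{11}$$

*Proof.* For $(x,y)=(u,y^*(u))$, the right side of (4) is $\kappa C\|u'-u\|^2$, so $\Phi$ is differentiable at $u$. For general $(x,y)$, put $u'=u+t\xi$ in (4), divide by $t$, and let $t\downarrow0$. The supremum over unit vectors $\xi$ gives (10).

Inequality (11) follows by rearranging (8) with $w=1$, once we check that $\gamma_1\ge\frac1{4\beta}$. A termwise comparison in (6) gives $L_\Phi\ge\kappa C$. Put $a=\tau M/\mu$ and $b=\kappa B\ge L$. Then

$$\Gamma\ge3a^2+24b^2=2(a+2b)^2+(a-4b)^2\ge2C^2.$$

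Hence $\frac1{4\beta}\ge\frac12(\kappa C+2C^2+\kappa^2)$, and so $\gamma_1-\frac1{4\beta}\ge\frac14\big(C^2+(C-\kappa)^2\big)\ge0$. ∎

## E Proof of Corollary 1

The proximal map of a convex function is nonexpansive. Thus (10), with $u=x=x_k$ and $y=y_{k+1}$, gives $\|G(x_k)\|\le s_k/\beta+Ce_k$. Therefore

$$\beta\|G(x_k)\|^2\le\frac2\beta s_k^2+2\beta C^2e_k^2 .$$

For $w=C/\kappa$ we have $2\beta C^2\le w/2$, so by (8) the right side is at most $32(V_k-V_{k+1})$. If $\beta\le\beta_0$, then $2\beta C^2\le1$, so by (11) it is at most $8(H_k-H_{k+1})$. Summing over $0\le k<K$ proves both bounds.

The stated $T$ satisfies $(1-\kappa^{-1/2})^T\le(8(1+\kappa))^{-2}$. Hence (5) holds, and (3) gives $e_0^2\le\|y_0-y^*(x_0)\|^2/(64\kappa)$. Since $C=\mathcal O(\kappa^2)$, we obtain $Ce_0^2/\kappa=\mathcal O(1)$ and $1/\beta=\mathcal O(\kappa^3)$. The first bound now gives the iteration counts. ∎

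## F Proof of Theorem 2

By (11) and Theorem 1, $\Delta_k\downarrow0$.

Let $R(x,y):=y^T(x,y)-y^*(x)$. Since $\nabla_yg$ is $C^1$, so is $y^T$, by composition, and so is $y^*$, by the implicit function theorem. The Jacobian $R'$ is therefore bounded along the iterates. Also, $\|R(x_k,y_k)\|=e_k\to0$. Thus $R=0$ and $H=H^*$ on the compact set $\Omega$ of limit points of $\{(x_k,y_k)\}_k$. The distance from the iterates to $\Omega$ tends to zero because they are bounded.

By (2) and Definition 1,

$$\xi_k:=\frac{x_{k-1}-x_k}\beta+\nabla\Phi(x_k)-D(x_{k-1},y_k)\in\widehat\partial F(x_k).$$

Inequality (10) gives $\|\xi_k\|\le(\beta^{-1}+2\kappa C)s_{k-1}+Ce_{k-1}$. The vector $(\xi_k,0)+\frac74R'(x_k,y_k)^\top R(x_k,y_k)$ lies in $\widehat\partial H(x_k,y_k)$. Using (11), we get

$$\operatorname{dist}(0,\partial H(x_k,y_k))^2=\mathcal O\big(s_{k-1}^2+e_{k-1}^2+e_k^2\big)=\mathcal O(\Delta_{k-1}-\Delta_k).$$

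Definition 2 now yields $c>0$ and $k_0\ge1$ such that

$$\Delta_k+c\,\Delta_k^{2(1-\theta)}\le\Delta_{k-1}\qquad(k>k_0).\tag{12}$$

This holds trivially when $\Delta_k=0$.

*Case $\theta>\frac12$.* Put $q=\frac1{2(1-\theta)}>1$ and $b=c^{-q/(q-1)}$. Then (12) gives $b\Delta_k\le(b\Delta_{k-1})^q$. Increase $k_0$ until $b\Delta_{k_0}\le\exp(-1)$, and iterate.

*Case $\theta=\frac12$.* Inequality (12) reads $(1+c)\Delta_k\le\Delta_{k-1}$.

*Case $\theta<\frac12$.* Put $r=\frac1{1-2\theta}$, so that $2(1-\theta)=1+1/r$. Choose $b\ge\Delta_{k_0+1}$ with $cb^{1/r}\ge2^{r+1}$, and let $b_n=bn^{-r}$. For $n\ge2$, convexity of $t\mapsto(1-t)^{-r}$ on $[0,\frac12]$ gives

$$b_{n-1}=b_n(1-1/n)^{-r}\le b_n\big(1+2^{r+1}/n\big)\le b_n+c\,b_n^{1+1/r}.$$

The map $t\mapsto t+ct^{1+1/r}$ is increasing, so (12) and induction give $\Delta_{k_0+n}\le b_n$ for all $n\ge1$. ∎

## G The Two Textbook Facts

**Proof of (1).** By strong convexity and $\nabla_yg(x,y^*(x))=0=\nabla_yg(u,y^*(u))$,

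$$\mu\|y^*(u)-y^*(x)\|\le\|\nabla_yg(x,y^*(u))\|=\|\nabla_yg(x,y^*(u))-\nabla_yg(u,y^*(u))\|\le L\|u-x\|.\qquad∎$$

**Proof of (3).** The rate of Nesterov (2004) is usually stated for $a_T$. The standard potential argument (see Bansal & Gupta, 2019) also covers the extrapolated point $y^T$, as follows.

Fix $x$ and translate so that $y^*(x)=0$. Put $\phi=g(x,\cdot)-g(x,0)$ and $\sigma=\kappa^{-1/2}$. Define $q_t$ by $(1+\sigma)y^t=a_t+\sigma q_t$, and let

$$E_t:=\phi(a_t)+\tfrac\mu2\|q_t\|^2 .$$

Write $\xi=\nabla\phi(y^t)$ and $m=(1-\sigma)q_t+\sigma y^t$. Since $\eta=\frac{1-\sigma}{1+\sigma}$, the updates give

$$\sigma m=y^t-(1-\sigma)a_t,\qquad\sigma q_{t+1}=a_{t+1}-(1-\sigma)a_t=\sigma m-\xi/L .$$

By smoothness, $\phi(a_{t+1})\le\phi(y^t)-\frac1{2L}\|\xi\|^2$. Using $\mu=L\sigma^2$ and then convexity of $\|\cdot\|^2$, we obtain

$$
\begin{aligned}
E_{t+1}&\le\phi(y^t)-\langle\xi,\sigma m\rangle+\tfrac\mu2\|m\|^2\\
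&\le(1-\sigma)\Big[\phi(y^t)+\langle\xi,a_t-y^t\rangle+\tfrac\mu2\|q_t\|^2\Big]+\sigma\Big[\phi(y^t)-\langle\xi,y^t\rangle+\tfrac\mu2\|y^t\|^2\Big].
\end{aligned}
$$

The first bracket is at most $E_t$ by convexity. The second is at most $\phi(0)=0$ by strong convexity. As $a_0=q_0=y^0$, it follows that

$$E_T\le(1-\sigma)^TE_0\le(1-\sigma)^T\,\tfrac{L+\mu}2\|y^0\|^2 .$$

Both $a_T$ and $q_T$ have squared norm at most $2E_T/\mu$. The same holds for their convex combination $y^T$, which proves (3). ∎
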